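# On the Optimality of Linear Learners with Partial Information

Claude

*Autonomous unpublished manuscript*

In the model of Ratsaby and Maiorov, a learner receives $n$ linear measurements of the target and then fits the examples from a hypothesis class of pseudo-dimension $d$. For a family of Sobolev classes they found a linear hypothesis class to be almost optimal. We show that this is a general property of convex classes. Let the entropy numbers of a convex class in any Banach space be $O(n^{-\alpha})$ with $\alpha>1$. Then $n$ linear measurements and the translates of a single $n$-dimensional space achieve error $O(n^{-\alpha})$, and conversely, although either resource alone can lose a factor $\sqrt n$. We determine the worst-case trade-off between the two resources up to a logarithm. In $L_q$, $1<q<\infty$, the result holds exactly for $\alpha>1/2$ when $q\le2$, and exactly for $\alpha>1$ when $q>2$. In these ranges, for uniformly bounded symmetric classes, nonlinear information and nonlinear hypothesis classes together gain at most a logarithmic factor.

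*Key Words:* PAC learning; partial information; information-based complexity; entropy numbers; $n$-widths; quotient of a subspace.

## 1. INTRODUCTION

In the PAC model of Valiant [26] and Blumer *et al.* [2], and in its real-valued form due to Haussler [7], the loss of a learner has two parts. The estimation error is governed by the pseudo-dimension of the hypothesis class, that is, the VC-dimension of its subgraphs. The approximation error depends on how well that class fits the target.

Ratsaby and Maiorov [20] proposed to reduce the second part by partial information, in the sense of information-based complexity [24]. A teacher reveals $n$ linear functionals of the target, and the learner uses them to select a hypothesis class of pseudo-dimension $d$. For the Sobolev class $W_p^{r,l}$ in $L_q$, $q\le p$, they determined the least possible error up to a logarithmic factor. It turned out that the simplest learner, whose hypothesis classes are translates of one linear space, is almost optimal there.

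To ask whether this holds for an arbitrary class, we need a standard of comparison that involves no linear structure.

**Definition 1 (Entropy numbers).** For a subset $\mathcal F$ of a Banach space and $k\ge0$, let $e_k(\mathcal F)$ be the infimum of the $\varepsilon$ for which $2^k$ balls of radius $\varepsilon$ cover $\mathcal F$.

Thus $e_k$ is the error when the teacher sends $k$ bits, computed and decoded in any manner. Linear information alone gives the Gelfand width, and a linear hypothesis space alone gives the Kolmogorov width. By Carl's inequality [3], neither has a better power rate than $e_k$. The following examples indicate what is known in the opposite direction.

**Example 1 (Sobolev classes).** Take $l=1$, $r\ge2$ and $1<p<2<q<\infty$. The entropy numbers have order $n^{-r}$ (Birman and Solomjak [1]). The Gelfand and Kolmogorov widths have orders $n^{-r+1/2-1/q}$ and $n^{-r+1/p-1/2}$ (Kashin [11]; see Pinkus [17]). Each linear resource loses a power of $n$.

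**Example 2 (Hilbert norms).** For symmetric convex classes in a Hilbert space, Gelfand widths and entropy numbers have the same power rates above $1/2$ (see Pajor and Tomczak-Jaegermann [16] and Pisier [19]). Gordon, König, and Schütt [5] obtained related comparisons under type 2 assumptions.

**Example 3 (Finite dimension).** Milman's quotient of a subspace theorem [14], and Pisier's refinement [18], show that a section followed by a projection makes any symmetric convex body in $\mathbb R^D$ nearly Euclidean. If each step removes $n$ dimensions, the bounds depend on $D/n$.

For symmetric convex classes in general Banach spaces, the classical bound on both widths is $(n+1)e_n$. Ullrich [25] recently extended it, up to a constant, to linear approximation methods. Cohen, DeVore, Petrova, and Wojtaszczyk [4] showed that stable nonlinear methods attain the entropy rate in Hilbert spaces, but their bounds in general Banach spaces also lose a power of $n$.

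The aim of this paper is to show that the loss disappears when the two linear resources are combined as in [20]. Partial information takes a section of the target class, and a linear hypothesis space takes a quotient. Our main result is accordingly a dimension-free quotient of a subspace theorem, for an arbitrary convex class in an arbitrary norm.

## 2. THE FRAMEWORK

Let $Y$ be a real Banach space with unit ball $B_Y$. A *convex class* is a nonempty compact convex set $\mathcal F\subset Y$. Write $\operatorname{dist}(\mathcal A,\mathcal B)=\sup_{f\in\mathcal A}\inf_{h\in\mathcal B}\|f-h\|$. An information operator $N:\mathcal F\to\mathbb R^n$ splits the class into fibers $\mathcal F_y=\{f\in\mathcal F:N(f)=y\}$, $y\in N(\mathcal F)$.

**Definition 2 (Minimal information error [20]).** For $Y=L_q(P)$, with $P$ a probability measure, let
$$I_{n,d}(\mathcal F)=\inf_N\sup_y\inf_{\mathcal H}\operatorname{dist}(\mathcal F_y,\mathcal H),$$
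where $N$ is linear and $\mathcal H$ has pseudo-dimension at most $d$.

We write $I^c_{n,d}$ for the same quantity when $N$ may be any map that is continuous on each finite-dimensional section of $\mathcal F$.

**Definition 3 (Linear information error).** For any $Y$, let
$$J_{n,d}(\mathcal F)=\inf_{N,V}\ \sup_y\ \inf_{h\in Y}\operatorname{dist}(\mathcal F_y,h+V),$$
where $N:Y\to\mathbb R^n$ is bounded and linear, and $V\subset Y$ is a subspace of dimension at most $d$.

*Remark.* The space $V$ is fixed before the information arrives. Since $h+V$ has pseudo-dimension at most $d$, we have $I^c_{n,d}\le I_{n,d}\le J_{n,d}$.

**Theorem 1 (Optimality of linear learners).** *For every $\alpha>1$ there is a constant $C$ such that every convex class in every Banach space satisfies*
$$C^{-1}\sup_{n\ge0}(n+1)^\alpha e_n(\mathcal F)\le\sup_{n\ge0}(n+1)^\alpha J_{n,n}(\mathcal F)\le C\sup_{n\ge0}(n+1)^\alpha e_n(\mathcal F).$$
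*Moreover, $e_n(\mathcal F)\asymp n^{-\alpha}$ if and only if $J_{n,n}(\mathcal F)\asymp n^{-\alpha}$.*

It is convenient to symmetrize. Put $K=\frac12(\mathcal F-\mathcal F)$ and
$$j_{n,d}(K)=\inf_{N,V}\operatorname{dist}(K\cap\ker N,V)=\inf_{N,V}\sup\{z(x):x\in K\cap\ker N,\ z\in B_{Y^*}\cap V^\perp\}.\tag{1}$$
Every element of $K\cap\ker N$ is half the difference of two members of one fiber. Conversely, $\mathcal F_y\subset h+2(K\cap\ker N)$ for any $h\in\mathcal F_y$. Hence
$$j_{n,d}(K)\le J_{n,d}(\mathcal F)\le2j_{n,d}(K).\tag{2}$$
This also describes the learner. It picks any $h\in\mathcal F$ consistent with the information and minimizes the empirical loss over $h+V$. Both steps are convex problems.

Below, $c$ and $C$ are positive constants that may change from line to line. They depend only on the fixed exponents and, where one is assumed, on the cotype constant.

## 3. THE LINEAR INFORMATION ERROR

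We derive Theorem 1 from an estimate in which the two resources may be unequal.

**Theorem 2 (Trade-off between information and capacity).** *Let $\alpha>1$. There are an integer $c_*$ and a constant $C$, depending only on $\alpha$, such that for every convex class and all $1\le d\le n$,*
$$\max\{J_{c_*n,c_*d},\,J_{c_*d,c_*n}\}\le C\sqrt{\frac nd}\,\ln\frac{2n}d\ \sup_{k\ge n}\Big(\frac kn\Big)^\alpha e_k.\tag{3}$$
*Conversely, for $n\ge1$ and $0\le d\le n$ there is a convex class with $e_k\le(k+1)^{-\alpha}$ for all $k$ and $J_{n,d}\ge cn^{-\alpha}\sqrt{n/(d+1)}$. The same holds with $J_{d,n}$ in place of $J_{n,d}$.*

The proof shows that if a certain linear learner fails, then $K$ contains a large deformed sphere.

**Definition 4 (Spherical numbers).** For $k\ge1$, let $\sigma_k(K)$ be the supremum of the $s\ge0$ for which there is a continuous map $u$ from the sphere $S^k$ into a finite-dimensional section of $K$ such that
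$$\|u(a)-u(a')\|\ge s\quad\text{whenever }|a-a'|\ge1/4.$$

Here $|\cdot|$ is the Euclidean norm. A cap of Euclidean radius $r\le1$ in $S^k$ has normalized measure at most $r^k/2$. So $S^k$ contains more than $4^k$ points at mutual distances at least $1/4$. Since $K$ is covered by $4^k$ balls of any radius greater than $e_k(\mathcal F)$,
$$\sigma_k(K)\le2e_k(\mathcal F).\tag{4}$$

Recall that $Y$ has *cotype 2* with constant $\kappa$ if $(\sum\|x_i\|^2)^{1/2}\le\kappa\,\mathrm E\|\sum g_ix_i\|$ for all finite families, where the $g_i$ are independent standard Gaussian variables.

**Proposition 1.** *Let $K$ be a symmetric convex class, $n\ge1$ and $\omega>0$. Suppose that $\sigma_k(K)\le\omega(n/k)^\alpha$ for all $k\ge n$.*

(a) *If $\alpha>1$ and $1\le d\le n$, then $j_{c_*n,c_*d}(K)$ and $j_{c_*d,c_*n}(K)$ are at most $C\omega\sqrt{n/d}\,\ln(2n/d)$.*

(b) *If $\alpha>1/2$ and $Y$ has cotype 2, then $j_{c_*n,0}(K)\le C\omega$.*

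*The constants $c_*,C$ depend only on $\alpha$ and, in (b), on $\kappa$.*

Let $g$ denote a standard Gaussian vector. We use three classical results.

- **(A)** (Pajor and Tomczak-Jaegermann [16].) For a symmetric convex body $U\subset\mathbb R^D$ and $r\in\mathbb N$, there is a subspace $X$ of codimension at most $r$ such that $|x|\le Cr^{-1/2}\,\mathrm E\max_{v\in U}\langle g,v\rangle$ on $U\cap X$.
- **(B)** (Milman's form of Dvoretzky's theorem [15, Section 2].) There is $c_0>0$ with the following property. Given $0<\varepsilon<1$ and two 1-Lipschitz functions on $S^{k-1}$, there is a subspace of dimension $\lfloor c_0\varepsilon^3k\rfloor$ on whose unit sphere both are within $\varepsilon$ of their means over $S^{k-1}$. (A random subspace works for each function with probability above $1/2$.)
- **(C)** (Local reflexivity [12].) If $Z$ is a normed space, $G\subset Z^{**}$ is finite-dimensional and $\eta>0$, then some linear map $G\to Z$ of norm at most $1+\eta$ fixes $G\cap Z$.

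We first reduce the problem to finite dimension.

**Lemma 1.** *$j_{n,d}(K)\le\sup_{Y_0}j_{n,d}(K\cap Y_0)$, where $Y_0$ runs over the spans of finite subsets of $K$ and the right side is computed in $Y_0$.*

*Proof.* Let $\varepsilon$ exceed the right side, and let $K\subset RB_Y$. For each $Y_0$ choose $N^0=(Q_1^0,\dots,Q_n^0)$ and $V^0$ with error below $\varepsilon$ on $K_0=K\cap Y_0$. By Auerbach's lemma, padding with zeros if necessary, we may assume two normalizations. First, within its span, $N^0(K_0)$ lies between the unit balls of $\ell_1$ and $\ell_\infty$. Second, $V^0$ is spanned by $v^0_1,\dots,v^0_d\in B_Y$, and each $v\in V^0$ has coefficients bounded by $\|v\|$.

Let $x\in K_0$ and $b=\sum|Q^0_i(x)|$. Some $x_1\in bK_0$ has $N^0x_1=N^0x$, and then $x-x_1\in(1+b)(K_0\cap\ker N^0)$. So a best approximation $v\in V^0$ to $x$ satisfies $\|x-v\|\le\varepsilon+(\varepsilon+R)b$ and $\|v\|\le2R$. For $z\in B_{Y^*}$ this gives
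$$|z(x)|\le\varepsilon+(\varepsilon+R)\sum|Q_i^0(x)|+2R\sum|z(v_i^0)|.$$
Take limits along an ultrafilter refining the inclusion order on the spaces $Y_0$. We obtain linear functionals $Q_i$ on $\operatorname{span}K$, bounded on $K$, and elements $v_i\in Y^{**}$. They satisfy $|z(x)|\le\varepsilon$ whenever $x\in K$ is annihilated by all $Q_i$ and $z\in B_{Y^*}$ is annihilated by all $v_i$.

Applying (C) to a finite net gives the following principle. If a totally bounded subset of $Z$ lies within $\varepsilon$ of an $r$-dimensional subspace of $Z^{**}$, then for each $\varepsilon'>\varepsilon$ it lies within $\varepsilon'$ of a subspace of $Z$ of dimension at most $r$.

By the Hahn–Banach theorem, $K\cap\bigcap\ker Q_i$ lies within $\varepsilon$ of the span of the $v_i$. Hence it lies within $\varepsilon'$ of some $V\subset Y$ with $\dim V\le d$.

Now let $Z\subset C(K)$ consist of the restrictions of elements of $Y^*$. The bipolar theorem identifies $B_{Z^*}$ with $K$, so $Q_i\in Z^{**}$. The restrictions of $B_{Y^*}\cap V^\perp$ form a totally bounded set, by the Arzelà–Ascoli theorem. By Hahn–Banach again, they lie within $\varepsilon'$ of the span of the $Q_i$. The principle replaces the $Q_i$ by $n$ elements of $Y^*$, at an arbitrarily small further cost. Formula (1) completes the proof. ∎

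For a symmetric convex body $U\subset\mathbb R^D$, let $\pi(x)$ be the point of $U$ nearest to $x$, and put $\rho(x,U)=|x-\pi(x)|$. Define
$$M(U)=\mathrm E\,\pi(g)g^{\mathsf T}.$$
Its trace is the number of degrees of freedom of least squares over $U$ under pure noise (cf. Stein [23]). We use the standard inequality
$$|\langle g-\pi(g),x\rangle|\le\langle g-\pi(g),\pi(g)\rangle\le|g|^2,\qquad x\in U.\tag{5}$$

**Lemma 2.** *Let $M=M(U)$ and $t=\operatorname{tr}M$.*

(i) *$M$ is symmetric, has eigenvalues in $[0,1]$, and depends continuously on $U$.*

(ii) *If $T\ge\max(t,1)$, there is a subspace $X$ of codimension at most $CT$ such that $|x|\le\sqrt T$ on $U\cap X$.*

(iii) *Let $H$ be spanned by $k$ orthonormal eigenvectors with eigenvalues at least $\mu>0$. Let $a$ be uniform on the unit sphere of $H$, and let $0<\varepsilon<1$. Then*
$$\mathrm E\,\rho(a,\lambda U)\le\varepsilon\quad\text{for}\quad\lambda=\frac{C}{\mu\sqrt k}\ln\Big(2+\frac{\sqrt t}{\varepsilon\mu\sqrt k}\Big).$$

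*Proof.* (i) The map $\pi$ is 1-Lipschitz. It is the gradient of the convex function $\psi(x)=\max_{v\in U}(\langle x,v\rangle-|v|^2/2)$. Gaussian integration by parts gives $M=\mathrm E\nabla^2\psi(g)$, which proves the first two claims. Continuity in the Hausdorff metric follows by dominated convergence.

(ii) Since $\mathrm E\psi(g)\le t$, the body $U'=U\cap\sqrt T B_2^D$ satisfies $\mathrm E\max_{v\in U'}\langle g,v\rangle\le3T/2$. By (A), a section of $U'$ of codimension at most $CT$ has radius less than $\sqrt T$. By convexity, so does the same section of $U$.

(iii) We adapt the polynomial argument behind Pisier's bound on the $K$-convexity constant [19, Chapter 2]. Let $\pi=\sum_{i\ge0}\pi_i$ be the Hermite expansion. Then $\pi_1(g)=Mg$, and (5) gives $\sum_i\mathrm E|\pi_i(g)|^2=\mathrm E|\pi(g)|^2\le t$. For $|\xi|\le1/2$ and an independent copy $g'$ of $g$, Mehler's formula gives
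$$\sum_i\xi^i\pi_i(g)=\mathrm E_{g'}\,\pi\big(\xi g+\sqrt{1-\xi^2}\,g'\big)\in U.$$
Bernstein's inequality states that $|\varphi'(0)|\le2\nu\max_{[-1/2,1/2]}|\varphi|$ for polynomials $\varphi$ of degree at most $\nu$. So, on these polynomials, $\varphi\mapsto\varphi'(0)$ is integration against a signed measure on $[-1/2,1/2]$ of total variation at most $2\nu$.

Integrate Mehler's formula against this measure. We obtain a point of $2\nu U$ of the form $Mg+\sum_{i>\nu}b_i\pi_i(g)$, with $|b_i|\le\nu2^{-\nu}$. By orthogonality,
$$\mathrm E\,\rho(Mg,2\nu U)\le\nu2^{-\nu}\sqrt t\le2^{1-\nu/2}\sqrt t.$$

Let $g_H$ be standard Gaussian in $H$. The vector $Mg$ is distributed as $\mu g_H$ plus an independent centered Gaussian vector. Also $g_H$ is distributed as $|g_H|a$ with independent factors, and $\mathrm E|g_H|\ge\sqrt k/2$. The function $\rho(\cdot,2\nu U)$ is convex and vanishes at $0$, so two applications of Jensen's inequality give
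$$\mathrm E\,\rho(\tfrac12\mu\sqrt k\,a,\,2\nu U)\le2^{1-\nu/2}\sqrt t.$$
Divide by $\frac12\mu\sqrt k$ and take the least $\nu\ge1$ that makes the right side at most $\varepsilon$. ∎

Next we choose coordinates in which the target class and the dual unit ball have proportional matrices $M$. Positioning a body by a fixed-point theorem is an idea of Pisier [18], who used it with a different equation.

Call a continuous map $G$ of the symmetric $D\times D$ matrices into themselves *coercive* if $\operatorname{tr}(SG(S))\ge b\operatorname{tr}S_+-b'$ for all $S$ and some $b,b'>0$. Here $S_+$ is the positive part of $S$.

**Lemma 3.** *If $G_1$ and $G_2$ are coercive, then $G_1(S)=G_2(-S)$ for some $S$. The following maps are coercive:*

(i) *$S\mapsto M(e^SU)$, for a symmetric convex body $U$;*

(ii) *$S\mapsto\sum_i|e^Sz_i|^{p-2}(e^Sz_i)(e^Sz_i)^{\mathsf T}$, for $p>2$ and finitely many $z_i$ spanning $\mathbb R^D$.*

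*Proof.* On a large sphere, the continuous field $G_1(S)-G_2(-S)$ has positive inner product with $S$. By Brouwer's theorem it has a zero.

For (i), let $rB_2^D\subset U\subset RB_2^D$. Take a unit eigenvector $a$ of $S$ with eigenvalue $s$, and put $\mu=\langle M(e^SU)a,a\rangle$. Since $|\langle x,a\rangle|\le Re^s$ on $e^SU$, we have $\mu\le Re^s$. Hence $s\mu\ge-R$ when $s\le0$. Since $re^sa\in e^SU$, inequality (5) for this body gives
$$1-\mu=\mathrm E\langle g-\pi(g),a\rangle\langle g,a\rangle\le e^{-s}r^{-1}\mathrm E|g|^3.$$
Hence $s\mu\ge s-r^{-1}\mathrm E|g|^3$ when $s\ge0$. Now sum over an orthonormal eigenbasis of $S$.

For (ii), the function $\chi(\xi)=p^{-1}\sum_i|e^{\xi S}z_i|^p$ is a sum of log-convex functions. Therefore $\operatorname{tr}(SG(S))=\chi'(1)\ge\chi(1)-\chi(0)$. Because the $z_i$ span, $\chi(1)\ge be^{ps}$, where $s$ is the largest eigenvalue of $S$ and $b>0$ does not depend on $S$. ∎

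*Proof of Proposition 1.* By Lemma 1 we may assume that $Y=(\mathbb R^D,\|\cdot\|)$ and that $K$ is a convex body. Let $L$ be the dual unit ball. We use two large constants, choosing first $c_1$ and then $A$. Constants in the estimates below do not depend on $A$.

We begin with an observation. Let a matrix have eigenvalues $1\ge\mu_1\ge\mu_2\ge\dots\ge0$ and trace $t\ge1$, and let $\beta>1$. Then $\sum_{k>t/2}\mu_k\ge t/2$, whereas $\sum_{k>t/2}(t/k)^\beta\le C_\beta t$. So for some $k$,
$$R:=k/t>1/2,\qquad\mu_k\ge\mu:=c_2R^{-\beta},\tag{6}$$
where $c_2>0$ depends only on $\beta$. We write $H$ for the span of the first $k$ eigenvectors.

(a) Let $(n_1,n_2)$ be $(n,d)$ or $(d,n)$. Put
$$\theta_i=n_i/n,\qquad\ell=\ln(2n/d),\qquad\tau=A\omega\ell/d.$$
By Lemma 3 there are $S$ and $M$ such that the bodies $U_1=e^SK$ and $U_2=\tau^{-1}e^{-S}L$ satisfy
$$M(U_1)=\theta_1M,\qquad M(U_2)=\theta_2M.$$
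One of the $\theta_i$ equals 1, so $M$ has eigenvalues in $[0,1]$. Let $t=\operatorname{tr}M$, and note that
$$\|e^{-S}x\|=\tau\max_{z\in U_2}\langle x,z\rangle.\tag{7}$$

Suppose that $t\le c_1n$. Lemma 2(ii) gives subspaces $X_i$ of codimension at most $c_*n_i$ such that $U_i\cap X_i$ has radius at most $\sqrt{c_1n_i}$. Take $\ker N=e^{-S}X_1$ and $V^\perp=e^SX_2$ in (1). This gives the required bound
$$j_{c_*n_1,c_*n_2}(K)\le\tau c_1\sqrt{nd}=c_1A\,\omega\ell\sqrt{n/d}.$$

It remains to exclude $t>c_1n$. Apply (6) with $\beta=(\alpha+3)/4$, so that $2\beta-1<\alpha$. Apply Lemma 2(iii), with $\varepsilon=1/64$, to both bodies on the same space $H$. For $U_i$ the trace is $\theta_it$ and the eigenvalue bound is $\theta_i\mu$. The resulting factors satisfy
$$\lambda_1\lambda_2\le\frac{C\ell\ln^2(4R)}{\theta_1\theta_2\,\mu^2k}\le\frac{C\ell n}{d\,t}R^{2\beta-1}\ln^2(4R)\le\frac{C\ell}{d}R^\alpha.\tag{8}$$
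By (B), both functions $\rho(\cdot,\lambda_iU_i)$ are at most $1/32$ on the unit sphere of a subspace $W\subset H$ of dimension $k'+1=\lfloor c_0\varepsilon^3k\rfloor$. If $c_1$ is large, then $k'\ge ck\ge n$.

Let $u_i$ be the nearest-point map onto $\lambda_iU_i$. For unit vectors $a,a'\in W$ with $|a-a'|\ge1/4$, put $v=(a-a')/|a-a'|$. Since $|u_2(v)|\le1$,
$$\langle u_1(a)-u_1(a'),u_2(v)\rangle\ge\frac14\Big(1-\frac1{32}\Big)-\frac2{32}\ge\frac18.$$
The map $a\mapsto\lambda_1^{-1}e^{-S}u_1(a)$ is continuous and takes values in $K$. By (7) and (8),
$$\sigma_{k'}(K)\ge\frac{\tau}{8\lambda_1\lambda_2}\ge cA\,\omega R^{-\alpha}.$$
The hypothesis gives $\sigma_{k'}(K)\le\omega(n/k')^\alpha\le C\omega R^{-\alpha}$. For large $A$ this is a contradiction.

(b) Choose $z_1,\dots,z_r\in L$ such that $\|x\|\le2\max_i|\langle x,z_i\rangle|$ for all $x$. Choose $p>2$ with $2^p\ge\max(D,4r)$, and put $\tau=A\omega/\sqrt n$. By Lemma 3 there is $S$ such that, with $U=e^SK$, $w_i=\tau^{-1}e^{-S}z_i$ and $b_i=|w_i|^{p-2}$,
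$$M:=M(U)=\sum_ib_iw_iw_i^{\mathsf T}.$$
Its trace is $t=\sum|w_i|^p\le D$, so $|w_i|\le2$. Separating the terms with $|w_i|<1/2$ gives $\sum b_i\le4t+1$. The norm $\|x\|'=\tau^{-1}\|e^{-S}x\|$ has cotype constant $\kappa$ and satisfies
$$|\langle x,w_i\rangle|\le\|x\|'\le4|x|.$$
If $t\le c_1n$, Lemma 2(ii) gives $j_{c_*n,0}(K)\le4\tau\sqrt{c_1n}=4A\sqrt{c_1}\,\omega$, as required.

Suppose that $t>c_1n$. Fix $\eta>0$ with $\alpha(1-3\eta/2)\ge1/2+2\eta$, and apply (6) with $\beta=1+\eta$. Let $P_H$ be the orthogonal projection onto $H$, and put $x_i=\sqrt{b_i}\,M^{-1/2}P_Hw_i$. Then $\sum x_ix_i^{\mathsf T}=P_H$, so $\sum g_ix_i$ is standard Gaussian in $H$. Also
$$k\sqrt\mu\le\operatorname{tr}(P_HM^{1/2})=\sum_i\sqrt{b_i}\,\langle x_i,w_i\rangle\le\sqrt{5t}\,\Big(\sum_i(\|x_i\|')^2\Big)^{1/2}.$$
By the cotype inequality, the mean of $\|\cdot\|'$ on the unit sphere of $H$ is at least
$$\gamma:=\kappa^{-1}\sqrt{k\mu/(5t)}=cR^{-\eta/2}.$$
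In particular $\gamma\le4$. Lemma 2(iii), with $\varepsilon=\gamma/512$, gives a factor $\lambda\le C\ln(4R)/(\mu\sqrt k)$.

Apply (B) to $\rho(\cdot,\lambda U)$ and $\frac14\|\cdot\|'$. We get a subspace $W$ of dimension $k'+1$ on whose unit sphere $\rho(a,\lambda U)\le2\varepsilon$ and $\|a\|'\ge\gamma/2$. If $c_1$ is large, then $k'\ge ctR^{1-3\eta/2}\ge n$. For unit vectors $a,a'\in W$ with $|a-a'|\ge1/4$, the nearest-point map $u$ onto $\lambda U$ satisfies
$$\|u(a)-u(a')\|'\ge\gamma/8-16\varepsilon\ge\gamma/16.$$
Consequently
$$cA\,\omega R^{-1/2-2\eta}\le\frac{\tau\gamma}{16\lambda}\le\sigma_{k'}(K)\le C\omega R^{-\alpha(1-3\eta/2)}.$$
Since $R>1/2$, this is impossible for large $A$. ∎

*Proof of Theorem 2.* Inequality (3) follows from (2), (4) and Proposition 1(a).

For the converse, take $K=B_2^D$ in $\ell_\infty^D$ with $D=4(n+1)$. Suppose that $\operatorname{dist}(K\cap\ker N,V)\le\varepsilon$ and $\dim V\le d$. The orthogonal projection onto $\ker N$ has trace at least $D/2$. Its $r=4(d+1)$ longest rows form a matrix $T$ whose singular values are at most 1 and have sum of squares at least $r/2$.

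The ellipsoid $TB_2^D$ lies within Euclidean distance $\varepsilon\sqrt r$ of a subspace of dimension at most $d$. So all but $d$ of the singular values are at most $\varepsilon\sqrt r$. Hence $r/2\le d+\varepsilon^2r^2$, and $j_{n,d}(K)\ge1/(4\sqrt{d+1})$. By the symmetry of (1), the same bound holds for $j_{d,n}$ of $B_1^D$ in $\ell_2^D$.

For both pairs, Schütt's estimates [22] give $e_k\le C\sqrt{\ln(2D/k)/k}$ when $1\le k\le D$, and $e_k\le C2^{-k/D}D^{-1/2}$ when $k\ge D$. Thus $e_k\le CD^{\alpha-1/2}(k+1)^{-\alpha}$ for all $k$. Rescaling completes the proof. ∎

The remaining ingredient is a Carl inequality for the combined resources. As in Hinrichs, Kolleck, and Vybíral [9], we begin by covering the set of information vectors.

**Lemma 4.** *For $\beta>0$ and $n\ge0$, every convex class satisfies $(n+1)^\beta e_n\le C_\beta\max_{0\le k\le n}(k+1)^\beta J_{k,k}$.*

*Proof.* We claim that if $j_{k,k}(K)<t/64$, then any $\mathcal G\subset\mathcal F$ of diameter at most $2t$ splits into at most $C^k$ sets of diameter at most $t$.

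Let $N,V$ have error below $t/64$ in (1). Put $U=2K\cap2tB_Y$, so that $\mathcal G-\mathcal G\subset U$. By the volume bound in $\mathbb R^k$, $\mathcal G$ splits into at most $129^k$ pieces, in each of which $N(f-f')\in\frac1{32}N(U)$. For $f,f'$ in one piece,
$$f-f'\in\tfrac1{32}U+4(K\cap\ker N).$$
So the piece lies within $t/8$ of $f'+(V\cap3tB_Y)$. The latter set is covered by $49^k$ balls of radius $t/8$, which proves the claim.

Let $A$ exceed the maximum in the statement, and put $t_i=64A2^{-i\beta}$. The diameter of $\mathcal F$ is at most $t_0$. If $k=2^i-1\le n$, then $\lceil\beta\rceil$ applications of the claim reduce diameter $t_{i-1}$ to $t_i$. Hence $\mathcal F$ splits into at most $2^{C2^i}$ sets of diameter at most $t_i$, where $C\ge1$. Take the largest $i$ with $C2^i\le n$. If there is none, use $e_n\le e_0=J_{0,0}$. ∎

*Proof of Theorem 1.* The left inequality is Lemma 4. The right one follows from (3) with $d=n$, monotonicity, and $J_{0,0}=e_0$.

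If either sequence has exact order $n^{-\alpha}$, then both are $O(n^{-\alpha})$. Suppose first that $J_{n,n}\asymp n^{-\alpha}$, and use (3) with an exponent $\alpha'\in(1,\alpha)$. The indices $k>Rn$ contribute at most $CR^{\alpha'-\alpha}n^{-\alpha}$. For a large fixed $R$, it follows that $R^{\alpha'}e_n\ge cn^{-\alpha}$.

Suppose instead that $e_n\asymp n^{-\alpha}$, and use Lemma 4 with $\beta=2\alpha$. Its left side is at least $cn^\alpha$, while the indices $k<n/R$ contribute at most $C(1+n/R)^\alpha$. For a large fixed $R$ and all large $n$, it follows that $J_{k,k}\ge cn^{-\alpha}$ at $k=\lceil n/R\rceil$. ∎

## 4. PAC-LEARNING A CONVEX TARGET CLASS

We return to the $L_q$ losses of the PAC model. Put $\alpha_q=1/2$ for $1\le q\le2$, and $\alpha_q=1$ for $2<q\le\infty$.

**Theorem 3 (The critical rate).**

(i) *The conclusions of Theorem 1 hold in $L_q(P)$ for every $\alpha>\alpha_q$. For $q\le2$ they also hold with $J_{n,0}$ in place of $J_{n,n}$.*

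(ii) *If $1<q<\infty$ and $0<\alpha\le\alpha_q$, some symmetric convex class in $L_q[0,1]$ has $e_n=O(n^{-\alpha})$ but $J_{n,n}\ne O(n^{-\alpha})$.*

(iii) *If $0<\alpha<1$, some symmetric convex class in some Banach space has $e_n=O(n^{-\alpha})$, while $J_{n,n}=O(n^{-\gamma})$ for no $\gamma>0$.*

*Proof.* For $q>2$, part (i) is Theorem 1. For $q\le2$ the space $L_q$ has cotype 2, and the proof of Theorem 1 applies with Proposition 1(b) in place of (a).

The counterexamples hide spikes behind an ellipsoid whose squared semi-axes have a divergent sum. A similar mechanism limits the power of random information in [10].

Fix $0<\alpha\le1$ and $2<p\le\infty$, with conjugate exponent $p'$. For large $D$, put $w=D^{1/p}$ if $p<\infty$ and $w=\sqrt{\ln D}$ if $p=\infty$. Then $\mathrm E\|g\|_p\le Cw$. Define
$$s=w^{-\alpha},\qquad\Delta=\operatorname{diag}(i^{-\alpha/2})_{i\le D},\qquad K_D=\Delta B_2^D+sB_{p'}^D.$$
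The norm $\|x\|_D=|\Delta x|+s\|x\|_p$ has dual unit ball $K_D$.

By Sudakov's inequality and its dual [16, 19], the entropy numbers of $B_{p'}^D$ in $\ell_2$ and of $B_2^D$ in $\ell_p$ are at most $C\,\mathrm E\|g\|_p/\sqrt{k+1}$. They are also at most 1, and hence at most $Cw^\alpha(k+1)^{-\alpha/2}$. Those of $\Delta B_2^D$ in $\ell_2$ are at most $C(k+1)^{-\alpha/2}$, by Lemma 4. It follows that both $K_D$ in $\ell_2$ and $B_2^D$ in $\|\cdot\|_D$ have entropy numbers at most $C(k+1)^{-\alpha/2}$. Composing the two coverings, we have, uniformly in $D$,
$$e_k(K_D,|\cdot|)\le C(k+1)^{-\alpha/2},\qquad e_k(K_D,\|\cdot\|_D)\le C(k+1)^{-\alpha}.\tag{9}$$

Put $\Sigma_r=\sum_{i\le r}i^{-\alpha}$ and $n=\lfloor\Sigma_D/s^2\rfloor$. Given $N$ and $V$ as in the definition of $j_{n,n}$, let $X=\ker N\cap V^\perp$, and let $\rho$ be the Euclidean radius of $K_D\cap X$. Let $Q$ be the orthogonal projection with kernel $\Delta^{-1}X$. Its rank is at most $2n$.

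Let $v$ be the $i$th coordinate vector with probability $i^{-\alpha}/\Sigma_D$, and put $h=\Delta^{-1}v$. Then $\mathrm E\,hh^{\mathsf T}=I/\Sigma_D$. The vector
$$x=s\Delta(I-Q)h=sv-s\Delta Qh$$
lies in $X$ and in $\max(1,s|Qh|)K_D$. Therefore
$$s^2\Big(1-\frac{\Sigma_{2n}}{\Sigma_D}\Big)\le\frac{s^2\operatorname{tr}(\Delta^2(I-Q))}{\Sigma_D}=\mathrm E|x|^2\le\rho^2\Big(1+\frac{2ns^2}{\Sigma_D}\Big)\le3\rho^2.$$
As $D\to\infty$, the ratio $\Sigma_{2n}/\Sigma_D$ tends to $0$ if $\alpha<1$, and to $2/p<1$ if $\alpha=1$. Hence $\rho\ge cs$. Pairing a longest vector of $K_D\cap X$ with itself in (1), after normalization in the Euclidean case, gives
$$j_{n,n}(K_D,|\cdot|)\ge cs,\qquad j_{n,n}(K_D,\|\cdot\|_D)\ge cs^2.\tag{10}$$
The product $n^\alpha s^2$ has order $(D/w^2)^{\alpha(1-\alpha)}$ if $\alpha<1$, and order $\ln D$ if $\alpha=1$. In both cases it tends to infinity. If $p=\infty$ and $\alpha<1$, then $n^\gamma s^2\to\infty$ for every $\gamma>0$.

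We now place these spaces in a single Banach space, with uniformly bounded distortions and projections.

- For (ii) with $q>2$, use $\|\cdot\|_D$ with $p=q$. Rosenthal's theorem [21] states that $\mathbb R^D$ with a norm $\max\{\|x\|_q,(\sum w_i^2x_i^2)^{1/2}\}$ is $C_q$-isomorphic to a $C_q$-complemented subspace of $L_q[0,1]$. (Coordinates with $w_i>1$ form a Euclidean summand.)
- For (ii) with $1<q\le2$, use the Euclidean norm, taking the parameter $\alpha$ of the construction to be twice the desired rate. The space $\ell_2$ embeds complementably in $L_q[0,1]$.
- For (iii), use $p=\infty$ and the $\ell_2$-sum of the spaces $(\mathbb R^D,\|\cdot\|_D)$.

Let $\mathcal F=\sum_{i\ge1}4^{-i}K_{D_i}$ in the ambient space. This is a symmetric convex class, and
$$e_k(\mathcal F)\le\sum_i4^{-i}e_{\lfloor k2^{-i}\rfloor}(K_{D_i}).$$
So $\mathcal F$ has the entropy rate given by (9). Restricting $N$ and projecting $V$ shows that $J_{n,n}(\mathcal F)\ge c4^{-i}j_{n,n}(K_{D_i})$. By (10), a sufficiently fast growing sequence $D_i$ proves (ii) and (iii). ∎

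Finally we compare the linear learner with all learners of Definition 2, even allowing them nonlinear information. This extends the closing conclusion of [20] from Sobolev classes to every uniformly bounded symmetric convex class above the critical rate.

**Theorem 4 (Minimal information error of a convex class).** *Let $1\le q<\infty$ and $\alpha>\alpha_q$. Let $\mathcal F\subset L_q(P)$ be a symmetric convex class of functions bounded by 1. If $I^c_{n,n}(\mathcal F)=O(n^{-\alpha})$, then*
$$J_{n,n}(\mathcal F)=O\big((\ln n/n)^\alpha\big).$$

*Proof.* Here $K=\mathcal F$. Let $u:S^k\to\mathcal F$ and $s>0$ be as in Definition 4. Let $k\ge40n$, and let $N$ be any information operator admitted in $I^c_{n,n}$.

Gromov's waist theorem [6, 13] states that every continuous map $S^k\to\mathbb R^n$ has a fiber whose geodesic neighborhoods are at least as large in measure as those of an equatorial $S^{k-n}$. Let $Z$ be such a fiber of $N\circ u$. By Markov's inequality, its $1/4$-neighborhood has measure at least
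$$1-\frac{n}{(k+1)\sin^2(1/4)}\ge\frac12.$$
The caps of radius $1/2$ around a maximal $1/4$-separated subset of $Z$ cover this neighborhood. So the subset has at least $2^k$ points. Their images under $u$ lie in one fiber $\mathcal F_y$ and are $s$-separated.

Suppose that $\mathcal H$ has pseudo-dimension at most $n$ and $\operatorname{dist}(\mathcal F_y,\mathcal H)<s/4$. Truncating its members to $[-1,1]$ increases neither quantity. The truncated class contains $2^k$ functions at mutual $L_q$-distances above $s/2$, and hence at mutual $L_1$-distances above $2(s/4)^q$.

Haussler's theorem [8] bounds the size of an $\varepsilon$-separated set in $L_1(P)$ by $e(n+1)(2e/\varepsilon)^n$, for $[0,1]$-valued classes of pseudo-dimension at most $n$. Therefore
$$2^k\le e(n+1)\big(2e(4/s)^q\big)^n.$$
If $s\ge k^{-\alpha}$ and $n=\lfloor ck/\ln k\rfloor$ with $c$ small, this fails for all large $k$. With this choice of $n$ we conclude that
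$$\sigma_k(\mathcal F)\le\max\{k^{-\alpha},\,4I^c_{n,n}(\mathcal F)\}=O\big((\ln k/k)^\alpha\big).$$
Apply Proposition 1 with an exponent strictly between $\alpha_q$ and $\alpha$, using part (a) for $q>2$ and part (b) for $q\le2$. ∎

## 5. CONCLUSION

For a convex target class whose entropy rate exceeds 1, linear partial information and one linear hypothesis space together match the best arbitrary encoding, in every norm. Each resource supplies what the other lacks. An imbalance $n/d$ between them costs a factor $\sqrt{n/d}$ in the worst case, up to a logarithm. In $L_q$, $1<q<\infty$, the critical rate jumps from $1/2$ to $1$ as $q$ passes 2.

We have not decided whether the logarithms in Theorems 2 and 4 are needed, and Theorem 3(ii) does not cover $q=1$ or $q=\infty$. The information operator and the hypothesis space come from a fixed-point argument, so the proof gives no efficient way to compute them.
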